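# Asymmetry and the Limits of Exact Semidefinite Formulations in Newsvendor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the mean and covariance of demand, the distributionally robust multi-item newsvendor problem is a semidefinite program of exponential size. For second-order partitioned statistics, Natarajan, Sim, and Uichanco (2018) obtained only a semidefinite bound. We determine when such a bound can be made exact. Suppose that demand has unrestricted support and that cross statistics are given along the edges of a graph on the items. Consider semidefinite programs of any finite size whose objective is affine in the statistics and whose constraints do not involve them. We prove that some such program gives the worst-case profit, for all orders and all interior realizable statistics, if and only if every component of the graph has at most three items or is a star on four items. In particular, the full model has no such formulation from four items on. We also construct 30 observations of 32 items whose worst-case profit, as a function of the order, has no semidefinite representation at all. This example holds with or without a nonnegativity constraint on demand. No complexity assumption is used.

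**Keywords:** inventory • distributionally robust optimization • semidefinite representability • copositive matrices

## 1. Introduction

A firm buys $n$ items at unit costs $c$ and sells them at prices $p>0$. It must order before it sees the demand $\tilde d$, and it knows only that the demand distribution belongs to a set $\mathcal F$. The distributionally robust newsvendor problem is

$$\max_{q\in\mathcal Q}\ \inf_{f\in\mathcal F}\ E_f\Big(\sum_{i=1}^n p_i\min(\tilde d_i,q_i)-c^\top q\Big). \tag{1}$$

To capture asymmetry, Natarajan et al. (2018) define $\mathcal F$ by the mean $m$ and the first two joint moments of $(\tilde d-m)^+$ and $(m-\tilde d)^+$. Their Theorem 4.3 bounds (1) from below by a semidefinite program (SDP), derived from a list of necessary conditions on these moments.

One might expect a long enough list to make the bound exact. With mean and covariance information alone, an exact SDP exists for every $n$, at the price of $2^n$ matrix inequalities (their Lemma 4.1). NP-hardness does not exclude a similar result for partitioned statistics, because it says nothing about large programs or a fixed number of items. We show that the expectation is false and locate where it fails.

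Our contributions are as follows.

1. *A classification of exact formulations.* We let cross statistics be specified for any chosen pairs of items, with unrestricted demand support. An exact formulation of the type used in that paper (Definition 2.1) exists if and only if each connected group of items has at most three members or is a star on four (Theorem 2.2). In those cases a program of size $O(n)$ suffices. In all other cases no finite size suffices.

2. *A single data set with no exact SDP.* One explicit sample defeats every SDP in which the order is a decision variable, however the program is built from the data (Theorem 5.1). The sample has 32 items and 30 observations. The spare parts experiments of Natarajan et al. (2018) use 36 items and 62 observations.

3. *Sparse copositive cones with no semidefinite representation.* We prove that the copositive cones associated with a path on four items and a star on five items have no such representation (Corollary 3.3).

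### 1.1. Literature Review

The moment approach to the newsvendor problem begins with Scarf (1958). Hanasusanto et al. (2015) proved NP-hardness for a multi-item model, and Natarajan and Teo (2017) developed the relaxation on which the partitioned bound is based. Padmanabhan et al. (2021) found tractable moment bounds when only some correlations are given. Natarajan et al. (2011) connected moment problems on the orthant with completely positive programming.

Every copositive matrix of order at most four is the sum of a positive semidefinite matrix and a nonnegative matrix (Diananda 1962). Shaked-Monderer (2016, 2018) studied the sparsity patterns with this property. It holds for $T_5$, three triangles on a common edge, and fails for the five-vertex fan $F_5$. Drury (2020) showed that it fails for $T_6$, four triangles on a common edge. These failures rule out one particular SDP. Corollary 3.3 rules out every SDP for the same two patterns.

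Scheiderer (2018) gave the first convex semialgebraic sets with no semidefinite representation; see also Fawzi (2021). The closest work to ours is Bodirsky et al. (2022), who proved that the full copositive cone of order at least five is such a set. Nishijima (2026) extended their theorem to symmetric cones. On the positive side, Khajavirad (2026) obtained exact SDPs for sparse box-constrained quadratic programs in which the variables with positive square coefficients form components of size at most three.

The theorem of Bodirsky et al. does not settle our question, for three reasons. It concerns dense matrices. An exact newsvendor formulation need not describe the moment cone, since it may return anything on statistics that no distribution has. Finally, for a fixed data set the statistics do not vary at all. Sections 3, 4, and 5 address these points in turn.

## 2. Exact Formulations with Partitioned Statistics

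Fix $p>0$ and $m\ge0$, and write $z=\tilde d-m$, $z_+=z^+$, and $z_-=(-z)^+$. As in Section 4 of Natarajan et al. (2018), the support of $z$ is unrestricted.

Let $G$ be a graph on the items. The vector $\phi(z)$ lists $|z_i|$, $z_{+i}^2$, and $z_{-i}^2$ for every item, and the four products $z_{\pm i}z_{\pm j}$ for every edge $ij$. Let $\mathcal F(\theta)$ be the set of distributions with $Ez=0$ and $E\phi(z)=\theta$. The complete graph gives the original model, since $Ez_+=Ez_-=E|z|/2$ and $z_{+i}z_{-i}=0$.

Let $\Theta$ be the convex set of *realizable* statistics, those for which $\mathcal F(\theta)$ is nonempty. The entries of $(1,z,\phi)$ are linearly independent functions, and every mean vector is attainable. Hence $\Theta$ has nonempty interior, and $\theta\in\operatorname{int}\Theta$ exactly when $(0,\theta)$ is interior to the set of all vectors $(Ez,E\phi)$.

The worst-case profit of an order $q$ is $p^\top m-c^\top q-W(q,\theta)$, where

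$$W(q,\theta)=\sup_{f\in\mathcal F(\theta)}E_f\sum_i p_i(z_i+m_i-q_i)^+ .$$

For $\mathcal Q=\mathbb R^n_+$, the optimal value of (1) is $p^\top m-V(\theta)$, where

$$V(\theta)=\inf_{q\ge0}\{c^\top q+W(q,\theta)\}.$$

A *spectrahedral shadow*, or *shadow*, is an affine image of the feasible set of a finite SDP. Shadows are closed under affine images and preimages, products, and finite intersections. By SDP duality, the affine functions that are nonnegative on a shadow also form a shadow.

**Definition 2.1.** An *exact formulation* is a shadow $K$ such that

$$W(q,\theta)=\inf\{y_0+y^\top\theta:(q,y_0,y)\in K\}\qquad\text{for all }q\ge0,\ \theta\in\operatorname{int}\Theta .$$

The set $K$ may have any size and may depend arbitrarily on $G$, $p$, and $m$. The multi-item SDPs in Lemma 4.1 and Theorem 4.3 of Natarajan et al. (2018) both have this shape.

**Theorem 2.2.** *Let demand have unrestricted support.*

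(a) *If every connected component of $G$ has at most three vertices or is the star $K_{1,3}$, there is an exact formulation with $O(n)$ matrix inequalities of order at most five.*

(b) *For every other graph there is no exact formulation. Moreover, there are unit costs $0<c<p$ for which no shadow $K$ satisfies*

$$V(\theta)=\inf\{y_0+y^\top\theta:(y_0,y)\in K\}\qquad\text{for all }\theta\in\operatorname{int}\Theta. \tag{2}$$

Part (b) also excludes a maximization SDP for $V$ in which $\theta$ enters the constraints affinely. The affine majorants of its value function would form a shadow satisfying (2).

### 2.1. Tractability

*Proof of Theorem 2.2(a).* The objective is separable, and distributions for different components can be combined independently. Thus $W$ is a sum over components, and we may assume that $G$ is connected.

By strong duality at interior moments (Isii 1962), $W(q,\theta)$ is the infimum of $y_0+y^\top\theta$ over all $(y_0,r,y)$ such that

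$$y_0+r^\top z+y^\top\phi(z)-\sum_{i\in I}p_i(z_i+m_i-q_i)\ge0\qquad\text{for all }z\in\mathbb R^n,\ I\subseteq\{1,\dots,n\}.$$

On each orthant, the left side is a quadratic polynomial in $|z|$. The constraints therefore say that $4^n$ matrices of order $n+1$, each affine in $(q,y_0,r,y)$, are copositive.

For $n\le3$, such a matrix is copositive exactly when it is positive semidefinite plus entrywise nonnegative (Diananda 1962). For $K_{1,3}$, the matrices have order five, and the principal submatrix of the three leaves is diagonal. The same equivalence holds for these matrices (Shaked-Monderer 2018 for the pattern $T_5$, and Shaked-Monderer 2016, Lemma 4.2, for its subgraphs). Each component thus needs at most 256 matrix inequalities, together with sign constraints. □

## 3. Sparse Copositive Forms

A *form* will mean a quadratic form in $(u_0,u_1,\dots,u_k)$. It is *copositive* if it is nonnegative on the nonnegative orthant. For a graph $H$ on $\{1,\dots,k\}$, a form has *pattern $H$* if $u_iu_j$ occurs for distinct $i,j\ge1$ only when $ij$ is an edge. The *rescalings* of a form $A$ are the forms $A(u_0,u_1/\lambda_1,\dots,u_k/\lambda_k)$ with $\lambda>0$.

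A *$D$-root map* is a vector $F$ whose entries are homogeneous polynomials of degree $D$ in $u_0^{1/D},\dots,u_k^{1/D}$. Let $\Sigma_D$ be the set of forms that equal $\|F\|^2$ on the orthant for some $D$-root map $F$.

**Lemma 3.1.** *Let $S$ be a shadow of forms $h$ satisfying $h(1,u)\ge0$ on $[0,1]^k$. There is an integer $D$ with the following property: if all rescalings of a form $A$ lie in the closed conic hull of $S$, then $A\in\Sigma_D$.*

*Proof.* See Section A.1. □

Bodirsky et al. (2022, Theorem 3.15) proved a criterion of this kind for the cone of all nonnegative polynomials with a given support. We need a version for a shadow known only to contain certain rescalings. The first step of its proof follows Scheiderer (2018).

### 3.1. The Path and the Star

For $s\in\{0,-1\}$, define

$$A_s=(u_2+u_3-u_0)^2+u_1^2-2u_1(u_2-u_0)+u_4^2-2u_4(u_3-u_0)+2s(u_1u_4-u_1u_3-u_2u_4).$$

The form $A_0$ has the pattern of the path 1–2–3–4 and is the fan example of Shaked-Monderer (2016). The form $A_{-1}$ is the copositive Horn form (Hall and Newman 1963).

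For the star with center 5 and leaves $1,\dots,4$, write $x=u_5$. For $0<\varepsilon<1/2$, put

$$\ell_1=\varepsilon(u_0-x),\qquad \ell_2=\sqrt{\tfrac{1+\varepsilon}2}\,\big(x-(2-\varepsilon)u_0\big),$$

$$\ell_3=\sqrt{1-\varepsilon^2}\,(2u_0-x),\qquad \ell_4=\sqrt{\tfrac{1-\varepsilon}2}\,\big(x-(2+\varepsilon)u_0\big).$$

Then $\ell_1^2+\ell_3^2=\ell_2^2+\ell_4^2$, since at $u_0=1$ both sides equal $(x-2)^2+2\varepsilon^2(x-2)+\varepsilon^2$. Define

$$B_\varepsilon=\ell_1^2+\ell_3^2+\sum_{i=1}^4(u_i^2-2u_i\ell_i).$$

At $u_0=1$, minimizing over the leaves gives a multiple of the quadratic B-spline with knots $1,2-\varepsilon,2,2+\varepsilon$. The obstruction for the star appears as three of these knots merge.

**Proposition 3.2.** *The forms $A_0$, $A_{-1}$, and $B_\varepsilon$ are copositive. Neither $A_0$ nor $A_{-1}$ belongs to any $\Sigma_D$. No single $\Sigma_D$ contains all the $B_\varepsilon$.*

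*Proof.* See Section A.2. □

**Corollary 3.3.** *Let $H$ be the four-vertex path or the star $K_{1,4}$. No shadow of forms with $h(1,u)\ge0$ on the unit box contains all copositive forms with pattern $H$. In particular, the copositive matrices supported on $F_5$, or on $T_6$, do not form a shadow.*

*Proof.* Rescaling preserves copositivity and the pattern, so Lemma 3.1 would contradict Proposition 3.2. Joining the vertex 0 to all vertices of $H$ gives $F_5$ or $T_6$. □

Applied to cones of valid inequalities, the corollary shows that the component size three in Khajavirad (2026, Corollary 3) cannot be raised to four, even for paths.

## 4. From Worst-Case Profit to Copositive Forms

We now show that any SDP for $V$ must produce these forms as limits of its dual variables. The reason is that $V$ grows like a square root near certain statistics. Nearly optimal dual variables must then be large, and we can control their direction.

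Let $H$ be an induced subgraph of $G$ with an edge $ij$. Call a nonzero copositive form $A$ with pattern $H$ *admissible for $(i,j)$* if it has the following two properties.

**(R)** *Rigidity.* Suppose that a form $h$ with pattern $H$ satisfies $\partial_lh(w)=0$ for every $w\ge0$ and every index $l$, including $0$, such that $A(w)=\partial_lA(w)=0$. Then $h$ is a multiple of $A$.

**(E)** *Error bound.* There are $a,b,M>0$ and a half-line $u(t)\ge0$, affine in $t\ge0$, with $A(1,u(t))=0$, $u_i(t)=t$, and $u_j(t)=a+bt$. Moreover,

$$u_j-a-bu_i\le M\sqrt{A(1,u)}\qquad\text{for all }u\ge0.$$

Property (R) is modeled on the extremality test of Dickinson and Hildebrand (2016). Both properties are preserved by rescaling.

**Lemma 4.1.** *Let $H$ have four vertices and contain the path 1–2–3–4. If $H$ is complete, $A_{-1}$ is admissible for $(1,2)$. Otherwise $A_0$ is. If $H=K_{1,4}$, every $B_\varepsilon$ is admissible for $(4,5)$.*

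*Proof.* See Section A.3. □

**Proposition 4.2.** *Let $c_i=p_i/3$, $c_j=p_j/6$, and $c_l=p_l/2$ for all other items. If a shadow $K$ satisfies (2), then there is a shadow $S$ of copositive forms whose closed conic hull contains every form with pattern $H$ that is admissible for $(i,j)$.*

*Proof.* See Section A.4. □

*Proof of Theorem 2.2(b).* A connected graph on at least four vertices either contains a four-vertex path or is a star. Hence $G$ has an induced subgraph $H$ covered by Lemma 4.1. Choose $c$ as in Proposition 4.2, and suppose that (2) holds. The closed conic hull of $S$ then contains all rescalings of $A_0$, of $A_{-1}$, or of every $B_\varepsilon$, according to the case. Lemma 3.1 now contradicts Proposition 3.2.

Finally, if $K$ were an exact formulation, the shadow $\{(y_0+c^\top q,y):(q,y_0,y)\in K,\ q\ge0\}$ would satisfy (2). □

## 5. A Data Set with No Exact Semidefinite Program

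Theorem 2.2 leaves open the possibility of designing a different SDP for each data set. The following example rules this out.

Let $P\subset\mathbb R^4$ be the polytope on which the 17 affine functions

$$u_i\quad(1\le i\le4),\qquad 1+u_k-u_i\quad(i\ne k),\qquad 5-\sum_iu_i$$

are nonnegative. Call these functions $s_1,\dots,s_{17}$. Their sum is identically 17. With $e$ the vector of ones, let $\mathcal V$ consist of the 15 points

$$0,\qquad e_i,\qquad e_i+e_k\quad(i<k),\qquad e+e_i .$$

Each is a vertex of $P$. For $v\in\mathcal V$, let $\sigma_v$ be the sum of the functions $s_l$ that vanish at $v$. On $P$ we have $0\le\sigma_v\le17$, and $\sigma_v$ vanishes only at $v$. Define

$$a(u)=\big(s_1(u),\dots,s_{17}(u),\ (17-\sigma_v(u))_{v\in\mathcal V}\big)\in\mathbb R^{32}.$$

The data set consists of the 30 demand vectors $17e\pm a(v)$, $v\in\mathcal V$. All entries are integers between 0 and 34, and the mean is $m=17e$.

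**Theorem 5.1.** *Let $\hat\theta$ be the empirical partitioned statistics of this data set for the complete graph. For every $p>0$, the set*

$$\{(q,\tau):q\ge0,\ \tau\ge W(q,\hat\theta)\}$$

*is not a shadow. The same holds if demand is required to be nonnegative.*

*Proof.* See Section A.5. □

Consequently, every conservative semidefinite approximation underestimates the worst-case profit of some order on these data. This includes every finite level of every SDP hierarchy in which the order is a decision variable.

## 6. Conclusion

Replacing covariance by partitioned statistics changes which exact formulations are possible. With covariance, an exact SDP exists for any number of items. With full partitioned statistics and unrestricted support, one exists in the sense of Definition 2.1 only up to three items. Dropping cross statistics adds just one connected case, the star on four items.

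These results concern exactness and do not measure the error of a given approximation. The proof of Theorem 2.2(b) uses rare large deviations of both signs, so it does not give the classification under a nonnegativity constraint on demand. We also do not know the least number of items for which a data set as in Theorem 5.1 exists.

## Appendix. Proofs

### A.1. Proof of Lemma 3.1

Assume that $S$ is nonempty, and write $S=\{h_x:M(x)\succeq0\}$ with $h_x$ and $M(x)$ affine in $x$. Restrict $x$ to the affine hull of the feasible set and remove the common kernel of the matrices. Then some $M(x)$ is positive definite. For each $u\in[0,1]^k$, SDP duality gives a square matrix $C$ and a scalar $b$ with

$$h_x(1,u)=\operatorname{tr}(C^\top M(x)C)+b^2\qquad\text{for all }x. \tag{3}$$

Let $R$ be the field of Hahn series $\sum a_\alpha u^\alpha$ with real coefficients and exponents in $\mathbb Q^k$, ordered lexicographically. This field is real closed, and $u_1,\dots,u_k$ are positive infinitesimals in it. By Tarski's transfer principle, (3) holds at this point $u$ for some $C$ and $b$ over $R$.

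The real span of $b$ and the entries of $C$ has finite dimension. By elimination it has a basis $g_\gamma=u^\gamma+(\text{higher terms})$, indexed by a finite set $\Gamma\subset\mathbb Q^k$. Factoring $M(x)$ over the reals shows that every $h\in S$ satisfies

$$h(1,u)=\sum_{\gamma,\gamma'\in\Gamma}Z_{\gamma\gamma'}\,g_\gamma g_{\gamma'} \tag{4}$$

for some real $Z\succeq0$. The right side is nonzero for every nonzero $Z\succeq0$. These sums therefore form a closed cone in a finite-dimensional space, and (4) extends to the closed conic hull of $S$.

For real $\lambda>0$, let $\rho_\lambda$ be the automorphism of $R$ that multiplies the coefficient of $u^\alpha$ by $\lambda^\alpha$. Apply it to (4) for the rescaling of $A$ by $\lambda$. This gives $Z^\lambda\succeq0$ with

$$A(1,u)=\sum_{\gamma,\gamma'}Z^\lambda_{\gamma\gamma'}\,\lambda^{-\gamma-\gamma'}\rho_\lambda(g_\gamma g_{\gamma'}).$$

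Take $\lambda_i=\exp(-\tau^{k+1-i})$ and let $\tau\to\infty$ through the integers. Then $\lambda^\alpha\to0$ for every lexicographically positive $\alpha$. Hence $\lambda^{-\gamma-\gamma'}\rho_\lambda(g_\gamma g_{\gamma'})\to u^{\gamma+\gamma'}$, coefficient by coefficient.

If $Z^\lambda$ were unbounded, normalizing would give a nonzero $Z\succeq0$ with $\sum Z_{\gamma\gamma'}u^{\gamma+\gamma'}=0$, which is impossible. So a subsequence converges, and $A(1,u)$ is a sum of squares of real combinations of the $u^\gamma$.

Extreme terms cannot cancel in a sum of squares. Thus only exponents with $\gamma\ge0$ and $\sum_i\gamma_i\le1$ occur. Homogenizing gives $A\in\Sigma_D$, where $D$ is a common denominator for $\Gamma$. This $D$ depends only on $S$. □

### A.2. Proof of Proposition 3.2

*Copositivity.* It suffices to take $u_0=1$. The minimum of $A_0$ over $u_1,u_4\ge0$ is

$$(u_2+u_3-1)^2-\big((u_2-1)^+\big)^2-\big((u_3-1)^+\big)^2 .$$

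This is nonnegative because $(u_2-1)^++(u_3-1)^+\le(u_2+u_3-1)^+$. The Horn form is known to be copositive.

The minimum of $B_\varepsilon$ over the leaves is $\ell_1^2+\ell_3^2-\sum_i(\ell_i^+)^2$. On the five intervals cut out by the knots, it equals $0$, $\ell_1^2$, $\ell_1^2-\ell_2^2$, $\ell_4^2$, and $0$, respectively. The middle piece is concave and is positive at its endpoints by continuity. So the minimum is nonnegative.

We need two facts about $D$-root maps. The first extends the argument for the Horn form recounted by Bodirsky et al. (2022, Example 3.4).

**Fact 1.** *Let $L_1,\dots,L_r$ be pairwise nonproportional linear functions of $x=(x_0,x_1)$, each with two nonzero coefficients, and all positive at some $x>0$. If a $D$-root map $F(x,y)$ vanishes whenever $x>0$ and $y=(L_1(x),\dots,L_r(x))>0$, then $F=\sum_iv_i(y_i-L_i(x))$ for constant vectors $v_i$.*

To see this, put $x=(1,t)$ and $y_i=L_i(1,t)$. The monomials become $t^\alpha\prod_iL_i(1,t)^{\beta_i}$, with nonnegative exponents of sum at most one. The functions $t,L_1,\dots,L_r$ have distinct zeros. Analytic continuation around one of these zeros multiplies each monomial by a root of unity determined by the corresponding exponent. By orthogonality of characters, the relation $F=0$ splits according to the class of $(\alpha,\beta)$ modulo the integers.

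In a nonzero class all exponents are below one. Such a class contains at most one monomial, whose coefficient must vanish. Thus $F$ is linear, and the fact follows.

**Fact 2.** *Let $F(x,y)$ be a $D$-root map, with $y$ scalar, such that $F(x,0)=Lx$ is linear and $h=\|F\|^2$ is a quadratic form. If $\nabla h(x^*,0)=0$ for some $x^*>0$, then $h(\xi,1)=\|L\xi+F(0,1)\|^2$ for every real vector $\xi$.*

Write $F=Lx+\sum_{0<\alpha<1}y^\alpha F_\alpha(x)+yF(0,1)$. Since $h(x^*,y)=O(y^2)$, we have $Lx^*=0$ and $F_\alpha(x^*)=0$ for all $\alpha$. Each $F_\alpha$ is smooth near $x^*$, so $F(x^*+t\xi,t)/t\to L\xi+F(0,1)$ as $t\downarrow0$. On the other hand, $h(x^*+t\xi,t)=t^2h(\xi,1)$. This proves the fact.

*The path.* Suppose that $A_s=\|F\|^2$. On the face $u_3=u_4=0$ we have $A_s=(u_0+u_1-u_2)^2$. Fact 1 gives $F=v(u_0+u_1-u_2)$ there, where $v=F(e_0)$ is a unit vector. Likewise, $F=v(u_0+u_4-u_3)$ on the face $u_1=u_2=0$. Hence $F(e_4)=v$.

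On the face $u_0=u_3=0$,

$$A_s=(u_1-u_2)^2+2s(u_1-u_2)u_4+u_4^2 .$$

Apply Fact 2 with $x^*=(1,1)$ and $y=u_4$. It shows that this form equals $(u_1-u_2+u_4)^2$. So $s=1$, a contradiction.

*The star.* Suppose that $B_\varepsilon=\|F_\varepsilon\|^2$ for all $\varepsilon$, with a common $D$. By factoring Gram matrices, we may give all $F_\varepsilon$ the same number of entries. Put $v_i=F_\varepsilon(e_i)$.

On the face $u_2=u_4=0$, we have $B_\varepsilon=(u_1-\ell_1)^2+(u_3-\ell_3)^2$. By Fact 1, $F_\varepsilon=v_1(u_1-\ell_1)+v_3(u_3-\ell_3)$ there, and $v_1,v_3$ are orthonormal. Similarly, $F_\varepsilon=v_2(u_2-\ell_2)+v_4(u_4-\ell_4)$ on the face $u_1=u_3=0$, and $v_2,v_4$ are orthonormal.

Comparing the two faces gives $v_1\ell_1+v_3\ell_3=v_2\ell_2+v_4\ell_4$. Since $\ell_1$ and $\ell_3$ are independent, $v_1$ lies in the span of $v_2$ and $v_4$. Thus

$$(v_1^\top v_2)^2+(v_1^\top v_4)^2=1. \tag{5}$$

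Now restrict to the face $u_0=u_3=0$ and let $\varepsilon\to0$. The forms converge to

$$h=(u_2-x/\sqrt2)^2+(u_4-x/\sqrt2)^2+u_1^2 .$$

The restricted maps are bounded on the unit box and lie in a finite-dimensional space. So a subsequence converges to a $D$-root map $F$ with $\|F\|^2=h$. The limiting vectors $v_1,v_2,v_4$ satisfy (5), and $F=v_2(u_2-x/\sqrt2)+v_4(u_4-x/\sqrt2)$ when $u_1=0$.

Apply Fact 2 with $y=u_1$ at $(x,u_2,u_4)=(\sqrt2,1,1)$. It gives $v_1^\top v_2=v_1^\top v_4=0$, contradicting (5). □

### A.3. Proof of Lemma 4.1

In the variable order $(u_1,u_2,u_0,u_3,u_4)$, the matrix of $A_s$ is

$$\begin{pmatrix}1&-1&1&-s&s\\-1&1&-1&1&-s\\1&-1&1&-1&1\\-s&1&-1&1&-1\\s&-s&1&-1&1\end{pmatrix}.$$

The four sums of consecutive unit vectors are zeros of $A_s$. The corresponding sums of columns vanish except in positions 4, 5, 1, and 2, respectively. Imposing the same equations on $h$ gives

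$$h=\alpha A_0+2s'(u_1u_4-u_1u_3-u_2u_4)$$

for some $\alpha$ and $s'$. If $H$ is not complete, one of the last three monomials is forbidden, so $s'=0$. If $s=-1$, the additional zero $e_1+e_4$ gives $s'=-\alpha$. This proves (R).

For (E), take $u(t)=(t,1+t,0,0)$ and $a=b=M=1$. Suppose that $u_2-1>u_1$. Replacing $u_1$ by $u_2-1$ lowers $A_0$ by $(u_2-1-u_1)^2$ and leaves it nonnegative. Hence $A_0\ge(u_2-1-u_1)^2$. In this region we also have $A_{-1}-A_0=2u_1u_3+2u_4(u_2-u_1)\ge0$.

A form with the star pattern can be written as $h=g+\sum_i(\alpha_iu_i^2-2u_i\ell_i')$, where $g$ and the linear functions $\ell_i'$ depend only on $(u_0,x)$. The form $B_\varepsilon$ has zeros at $u_0=1$, $u_i=\ell_i^+$, whenever $0<x<1$ or $x>2+\varepsilon$.

At these zeros, the conditions in (R) give $\ell_i'=\alpha_i\ell_i$ for all four leaves. By Euler's identity, they also give $h=0$ at the zeros. Therefore

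$$g=\alpha_1\ell_1^2+\alpha_3\ell_3^2=\alpha_2\ell_2^2+\alpha_4\ell_4^2 .$$

Any three of the four squares are linearly independent, so all $\alpha_i$ are equal. This proves (R).

For (E), use the half-line of zeros with $x\ge2+\varepsilon$, and take $a=2+\varepsilon$ and $b=M=\sqrt{2/(1-\varepsilon)}$. Then $x-a-bu_4=b(\ell_4-u_4)$. If this is positive, replacing $u_4$ by $\ell_4$ shows that $B_\varepsilon\ge(\ell_4-u_4)^2$. □

### A.4. Proof of Proposition 4.2

Vectors indexed by $H$ are extended by zero to the other items. For $u\ge0$, let $[u]$ be the distribution with mass $1/2$ at each of $u$ and $-u$.

For $(y_0,y)\in K$, put $Y(z)=y_0+y^\top\phi(z)$, and define a form $h_Y$ by

$$h_Y(1,u)=\int Y\,d[u]\qquad(u\ge0).$$

It has pattern $H$ and depends linearly on $(y_0,y)$. Hence the set $S$ of these forms is a shadow. Fix a mean-zero distribution $\mu^\circ$ with statistics in $\operatorname{int}\Theta$.

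*Step 1: A lower bound.* For a mean-zero distribution $\mu$ with finite second moments, let

$$C(\mu)=\inf_{q\ge0}\Big\{c^\top q+E_\mu\sum_lp_l(z_l+m_l-q_l)^+\Big\}\ge0 .$$

For $0<\tau<1$, the mixture $(1-\tau)\mu+\tau\mu^\circ$ has interior statistics, at which $V\ge(1-\tau)C(\mu)$. Applying (2) and letting $\tau\downarrow0$ gives

$$\int Y\,d\mu\ge C(\mu)\ge0 . \tag{6}$$

In particular, all forms in $S$ are copositive.

*Step 2: An upper bound that is tight at a six-point distribution.* Fix an admissible form $A$, with $a,b,M$, and $u(t)$ as in (E). Put

$$t_0=0,\qquad t_1=\frac{p_i}2,\qquad t_2=\frac{p_i+p_jb}2,\qquad \kappa=\frac{t_1}2,\qquad \kappa'=\frac{t_1+t_2}2 .$$

The maximum of the tangents to $t^2$ at $t_0,t_1,t_2$ is

$$p_i(t-\kappa)^++p_jb(t-\kappa')^+\le t^2. \tag{7}$$

Let $\mu_0=\frac13\sum_{k=0}^2[u(t_k)]$ and $q^\circ=m+\kappa e_i+(a+b\kappa')e_j$. Under $\mu_0$, the shortage probabilities of items $i$ and $j$ at $q^\circ$ are $1/3$ and $1/6$. Every other item is ordered at a median. So $q^\circ$ attains $C_0:=C(\mu_0)$.

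Write $A(1,|z|)$ for the value of $A$ at the coordinates of $|z|$ in $H$. If $z_j>a+b\kappa'$, then (E) gives

$$z_j\le a+bz_{+i}+bz_{-i}+M\sqrt{A(1,|z|)},$$

and also $z_{-i}\le z_{-i}z_{+j}/a$. Combining these with (7) and Jensen's inequality, the order $q^\circ$ shows that

$$V(\theta)\le c^\top q^\circ+E\Big[z_{+i}^2+\frac{p_jb}{a}z_{-i}z_{+j}+\sum_{l\ne i,j}\frac{p_l}2|z_l|\Big]+p_jM\sqrt{EA(1,|z|)}. \tag{8}$$

Both expectations are affine functions of $\theta$. At the statistics of $\mu_0$, the last term vanishes and the right side equals $C_0$.

*Step 3: Nearby interior statistics.* The conditions in (R) are linear in $h$, so finitely many pairs $(w,l)$ imply them all. For small $\delta>0$, let $U_\delta$ be the list of vectors

$$w+\delta^2e_0,\qquad w+\delta^2e_0+\delta e_l$$

formed from these pairs. On this list, $A=O(\delta^2)$. Here and below, implied constants do not depend on $\delta$ or $Y$.

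Let $\nu_\delta$ be the sum of the measures $v_0^2\,[v/v_0]$ over $(v_0,v)\in U_\delta$. Its mass and the vector $\int\phi\,d\nu_\delta$ are bounded. Moreover,

$$\int A(1,|z|)\,d\nu_\delta=O(\delta^2),\qquad \int Y\,d\nu_\delta=\sum_{w'\in U_\delta}h_Y(w').$$

Normalize $\mu_0+\delta^2\nu_\delta+\delta^4\mu^\circ$, which has mass $1+O(\delta^2)$, to a probability distribution. Its statistics are interior and lie within $O(\delta^2)$ of those of $\mu_0$. It also has $EA(1,|z|)=O(\delta^4)$. By (8) and (2), some $Y=Y_\delta$ from $K$ satisfies

$$\int Y\,d\mu_0+\delta^2\int Y\,d\nu_\delta+\delta^4\int Y\,d\mu^\circ\le C_0+O(\delta^2).$$

Write $h_\delta$ for its form. By (6), the three terms on the left are at least $C_0$, $0$, and $0$. Hence

$$\int Y_\delta\,d\mu_0\le C_0+O(\delta^2),\qquad 0\le h_\delta(w')\le O(1)\quad(w'\in U_\delta). \tag{9}$$

*Step 4: The forms $h_\delta$ are large.* Choose $\eta_0,\eta_1,\eta_2$ with $\sum_k\eta_k=\sum_k\eta_kt_k=0$ and $\eta_2=1$. For small $\tau>0$, let

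$$\mu_\tau=\frac13\sum_k[u(t_k)+\tau\eta_ke_j].$$

The order $q^\circ$ remains optimal, so $C(\mu_\tau)=C_0+p_j\tau/6$. The derivative $\partial_jh_\delta(1,u(t))$ is affine in $t$. The first-order terms therefore cancel, leaving

$$\int Y_\delta\,d\mu_\tau=\int Y_\delta\,d\mu_0+O(\tau^2\|h_\delta\|).$$

By (6) and (9), $p_j\tau/6\le O(\delta^2)+O(\tau^2\|h_\delta\|)$. Taking $\tau$ to be a sufficiently large constant times $\delta^2$ gives $1/\|h_\delta\|=O(\delta^2)$.

*Step 5: The limiting direction.* Along a subsequence, $\bar h_\delta=h_\delta/\|h_\delta\|$ converges to a nonzero copositive form $h$ in the closed conic hull of $S$. By (9) and Step 4, $\bar h_\delta=O(\delta^2)$ on $U_\delta$.

Subtracting its values at the two vectors formed from $(w,l)$ gives $\delta\,\partial_l\bar h_\delta(w)=O(\delta^2)$. Thus $\partial_lh(w)=0$ for every pair. By (R), $h$ is a multiple of $A$. The multiple is positive because both forms are nonzero and copositive. □

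### A.5. Proof of Theorem 5.1

*Interpolation.* Call a polynomial of degree at most two on $\mathbb R^4$ a quadratic. A quadratic that vanishes at $0$, all $e_i$, and all $e_i+e_k$ has the form $\sum_i\alpha_i(u_i^2-u_i)$. Its value at $e+e_i$ is $2\alpha_i$. Hence a quadratic is determined by its values on $\mathcal V$.

*The ambiguity set.* Take any distribution in $\mathcal F(\hat\theta)$. All products $z_{+k}z_{-l}$ have mean zero, so almost surely $z\ge0$ or $z\le0$.

If an affine function $L$ vanishes on $a(\mathbb R^4)$, then $E[L(|z|)^2]$ is determined by $\hat\theta$ and equals zero. Thus $|z|=a(u)$ for a unique $u$, and $a(u)\ge0$ forces $u\in P$. It follows that $z=\pm a(u)$ and that demand is automatically nonnegative.

Let $\mu_+$ and $\mu_-$ be the subprobability laws of $u$ on the two sign events. Both $1$ and the $u_i$ are linear functions of $a(u)$, so every quadratic is a quadratic form in $a(u)$. The moment constraints therefore say exactly that $\mu_+$ and $\mu_-$ belong to

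$$\mathcal M=\Big\{\mu\ge0\text{ on }P:\ \int g\,d\mu=\frac1{30}\sum_{v\in\mathcal V}g(v)\text{ for every quadratic }g\Big\}.$$

This set is convex and weakly compact.

*Orders near the largest demand.* Order 34 units of each of the first 17 items, and $34-r_v/p_v$ units of item $v$. For $r$ in a small box around zero, $W$ equals the convex function

$$J(r)=\max_{\mu\in\mathcal M}\sum_v\int(r_v-p_v\sigma_v)^+\,d\mu,\qquad J(0)=0 .$$

Suppose that the set in the theorem is a shadow. Then so is the epigraph of $J$ over this box. So is the subdifferential $\Lambda=\partial J(0)$, since it consists of the linear minorants of $J$ on the box.

As $t\downarrow0$, the function $(r_v-p_v\sigma_v/t)^+$ decreases to $r_v^+$ at $v$ and to zero elsewhere on $P$. For a decreasing family of continuous functions on a compact set, the maximum commutes with the limit. Applying this on $\mathcal M$ gives

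$$\lim_{t\downarrow0}\frac{J(tr)}t=\max_{\mu\in\mathcal M}\sum_vr_v^+\mu(\{v\}).$$

The left side is the support function of $\Lambda$. Comparing support functions of compact convex sets yields

$$\Lambda=\{\pi\ge0:\text{ some }\mu\in\mathcal M\text{ has }\mu(\{v\})\ge\pi_v\text{ for all }v\}.$$

*Recovering the nonnegative quadratics.* We claim that a quadratic $g$ is nonnegative on $P$ if and only if

$$\sum_vg(v)\Big(\frac1{30}-\pi_v\Big)\ge0\qquad\text{for all }\pi\in\Lambda. \tag{10}$$

The left side is the integral of $g$ against the nonnegative measure $\mu-\sum_v\pi_v\delta_v$, where $\delta_v$ is the point mass at $v$. This proves necessity.

Conversely, fix $u\in P$. By interpolation, there are weights $\omega_v$ with $g(u)=\sum_v\omega_vg(v)$ for all quadratics $g$. For small $t>0$, the numbers $\pi_v=1/30-t\omega_v$ are nonnegative, and $t\delta_u+\sum_v\pi_v\delta_v\in\mathcal M$. Hence $\pi\in\Lambda$, and (10) gives $tg(u)\ge0$.

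By (10), the quadratics that are nonnegative on $P$ form a shadow. Since $[0,1]^4\subseteq P\subseteq\mathbb R^4_+$, their homogenizations contradict Corollary 3.3. □

## References

Bodirsky M, Kummer M, Thom A (2022) Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

Diananda PH (1962) On non-negative forms in real variables some or all of which are non-negative. *Proc. Cambridge Philos. Soc.* 58:17–25.

Dickinson PJC, Hildebrand R (2016) Considering copositivity locally. *J. Math. Anal. Appl.* 437:1184–1195.

Drury S (2020) The triangle graph $T_6$ is not SPN. *Electron. J. Linear Algebra* 36:90–93.

Fawzi H (2021) The set of separable states has no finite semidefinite representation except in dimension $3\times2$. *Comm. Math. Phys.* 386:1319–1335.

Hall M, Newman M (1963) Copositive and completely positive quadratic forms. *Proc. Cambridge Philos. Soc.* 59:329–339.

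Hanasusanto GA, Kuhn D, Wallace SW, Zymler S (2015) Distributionally robust multi-item newsvendor problems with multimodal demand distributions. *Math. Programming* 152:1–32.

Isii K (1962) On sharpness of Tchebycheff-type inequalities. *Ann. Inst. Statist. Math.* 14:185–197.

Khajavirad A (2026) Tight semidefinite programming relaxations for sparse box-constrained quadratic programs. arXiv:2601.18545.

Natarajan K, Sim M, Uichanco J (2018) Asymmetry and ambiguity in newsvendor models. *Management Sci.* 64(7):3146–3167.

Natarajan K, Teo CP (2017) On reduced semidefinite programs for second order moment bounds with applications. *Math. Programming* 161:487–518.

Natarajan K, Teo CP, Zheng Z (2011) Mixed 0-1 linear programs under objective uncertainty: A completely positive representation. *Oper. Res.* 59(3):713–728.

Nishijima M (2026) Copositive and completely positive cones over symmetric cones of rank at least 5. arXiv:2602.23725.

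Padmanabhan D, Natarajan K, Murthy K (2021) Exploiting partial correlations in distributionally robust optimization. *Math. Programming* 186:209–255.

Scarf H (1958) A min-max solution of an inventory problem. Arrow KJ, Karlin S, Scarf H, eds. *Studies in the Mathematical Theory of Inventory and Production* (Stanford University Press), 201–209.

Scheiderer C (2018) Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* 2(1):26–44.

Shaked-Monderer N (2016) SPN graphs: When copositive = SPN. *Linear Algebra Appl.* 509:82–113.

Shaked-Monderer N (2018) Corrigendum to "SPN graphs: When copositive = SPN." *Linear Algebra Appl.* 541:285–286.
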